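\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{informalremark}{Informal Remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Optimal Bi-Valued Auctions by Staggered Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ben-Zwi and Newman determined the order of the additive loss, against the best
fixed price, of truthful digital good auctions with $n$ bidders and bids in
$\{1,h\}$. We give a simpler proof of their theorem. The bidders are dealt into
groups, and each group is priced by its own threshold. A direct count shows that
this deterministic polynomial time auction loses at most $3\sqrt{nh}$, for all $n$
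and all $h>1$. No random auction has to be analyzed or derandomized. A fourth moment
estimate gives the matching lower bound, $\Omega(\sqrt{nh})$, even for random
auctions. It holds for every fixed $h>1$, and uniformly for $2\le h\le n$.
\end{abstract}

\section{Introduction}

A publisher sells a program to a million customers, each of whom values it at
either $\$1$ or $\$100$. The right price is $\$100$ if at least ten thousand of
them have the high value, and $\$1$ otherwise. The publisher can ask them, but a
customer whose answer may raise its own price has a reason to lie.

Goldberg, Hartline and Wright~\cite{GHW} proposed to judge a truthful auction for
such a good by comparing its revenue, on every bid vector, with that of the best
fixed price. The obvious candidate is the \emph{Deterministic Optimal Price}
auction, or \textsl{DOP}, which offers each bidder the best price for the
remaining bids. With $n$ bidders and values $\{1,h\}$, it offers $h$ to a bidder
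when at least $n/h$ of the others bid $h$, and offers $1$ otherwise. This rule
breaks down at its threshold. When exactly $\lceil n/h\rceil$ bids are high, the
high bidders get the low price and the low bidders get the high one. The publisher
then earns ten thousand dollars instead of a million.

Symmetric deterministic auctions cannot escape failures of this
kind~\cite{GHKSW}. Aggarwal et~al.~\cite{AFGHIS} used hat guessing games to show
that asymmetric ones do much better. For two values the problem was settled by
Ben-Zwi and Newman~\cite{BN} (see also their later paper with
Wolfovitz~\cite{BNW}). They showed that an additive loss of order $\sqrt{nh}$ is
attainable deterministically in polynomial time, and that randomness and unlimited
time do not improve this order.

\subsection{Our Results}

We reprove both parts of the theorem of~\cite{BN}, with explicit constants. The
upper bound in~\cite{BN} has three stages. It designs a random auction whose
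probabilities vary with the number of high bids, estimates its expected revenue,
and then imitates those probabilities by counting modulo a number that also varies
with the bids. We replace these stages by one observation. Deal the bidders evenly
into $m$ groups, and run \textsl{DOP} with a different threshold for each group.
Then at most one group is at its threshold, which costs about $n/m$. Moving the
thresholds costs $O(hm)$, and $m\approx\sqrt{n/h}$ balances the two.

The argument joins two known ideas. Arranging thresholds so that only one group
can fail is Doerr's idea~\cite{Doerr}; he used it in a hat game, with groups fixed
in advance, and obtained a loss of $O(n^{2/3})$. The labels by which we deal the
bidders are the counter of the derandomization in~\cite{BN}, whose method comes
from Ben-Zwi and Wolfovitz~\cite{BW}. Related arithmetic occurs in single deletion
codes~\cite{Lev} and in modular matchings of the Boolean lattice~\cite{DKS}. Our
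contribution is to use these labels, with one fixed modulus, to form the groups.
The probabilities then disappear from the construction and from its analysis.

For the lower bound we keep the random bid vector of~\cite{BN}. In place of the
binomial sums, the comparison with \textsl{DOP} and Stirling's formula, we use the
standard fourth moment method (see Berger~\cite{Berger}). This also removes the
assumption that $n/h$ is an integer. The only outside result used in this paper is
H\"older's inequality.

\subsection{Additive Loss}

A lower bound of order $\sqrt{nh}$ needs some restriction on $h$. Offering $h$ to
everyone loses at most $n$, and offering $1$ to everyone loses at most $n(h-1)$.
These losses are $o(\sqrt{nh})$ when $h$ is much larger than $n$, or very close to
$1$, respectively. We state our lower bound for all $n$ and $h$, and so these two
quantities appear in it.

\section{Preliminaries}

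Throughout, $n\ge1$ is an integer and $h>1$ is real (rational, where running time
is concerned). In a bid vector $b\in\{1,h\}^n$, bidder $i$ is an
\emph{$h$-bidder} if $b_i=h$ and a \emph{$1$-bidder} otherwise. We write $n_h$ for
the number of $h$-bidders, $b_{-i}$ for the bids other than $b_i$, and $n_h(i)$
for the number of $h$-bidders other than $i$.

\begin{definition}[Bid-independent auction]
A deterministic \emph{bid-independent auction} offers each bidder $i$ a price that
depends only on $i$ and $b_{-i}$. The bidder buys the item and pays this price if
it is at most $b_i$, and pays nothing otherwise. A random bid-independent auction
is a probability distribution over deterministic ones.
\end{definition}

Such an auction is truthful, since no bidder can influence its own price. This is
the model of~\cite{BN}, and it is what we mean by an auction unless we say
otherwise.

\begin{definition}[Loss]
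The best fixed price earns $\OPT(b)=\max\{n,h\cdot n_h\}$. The \emph{revenue}
$P_A(b)$ of an auction $A$ is the (expected) sum of the payments, and its
\emph{loss} on $b$ is $\OPT(b)-P_A(b)$.
\end{definition}

\section{Bi-valued Auctions}

Pricing a bidder from the other bids resembles guessing the color of one's hat
from the other hats. In the \emph{majority hat game} there are two colors, and the
players want about as many correct guesses as there are hats of the more common
color. Doerr~\cite{Doerr} proved that a shortfall of $\Omega(\sqrt n)$ is
unavoidable, Feige~\cite{Feige} proved that $O(\sqrt n)$ is possible, and Ben-Zwi
and Wolfovitz~\cite{BW} achieved it explicitly. We use none of these results, and
prove the auction theorem directly.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $h>1$.
\begin{enumerate}
\item There is a deterministic polynomial time bid-independent auction whose
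revenue on every $b\in\{1,h\}^n$ is at least
\[
\max\{n,h\cdot n_h\}-3\sqrt{nh}.
\]
\item Every bid-independent auction, possibly random and of any running time, has
on some $b\in\{1,h\}^n$ a loss of at least
\[
\tfrac14\min\bigl\{\sqrt{n(h-1)},\ n(h-1),\ n\bigr\}.
\]
This is at least $\sqrt{nh}/6$ when $2\le h\le n$. For every fixed $h>1$ it is
$\Omega(\sqrt{nh})$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{An Auction}

Let $m=\lceil\sqrt{n/h}\,\rceil$. Give bidder $i$ the \emph{label}
\[
\ell(i)=\sum_{j\ne i:\ b_j=h}j\ +\ \#\{j<i:\ b_j=1\},
\]
and put it in the \emph{group} $g(i)\in\{1,\dots,m\}$ with
$g(i)\equiv\ell(i)\pmod m$. The auction is:
\begin{quote}
Offer $h$ to bidder $i$ if $n_h(i)+g(i)\ge n/h$, and offer $1$ otherwise.
\end{quote}
Neither $\ell(i)$ nor $n_h(i)$ involves $b_i$, so the auction is bid-independent.
It is deterministic, and it runs in polynomial time, since the labels are sums of
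fewer than $n$ integers from $\{1,\dots,n\}$.

\subsubsection{The Groups}

\begin{lemma}\label{lem:groups}
Every group contains at least $n/m-1$ bidders, and at least $n_h/m-1$ of its
members are $h$-bidders.
\end{lemma}

\begin{proof}
Let $W$ be the sum of the indices of all $h$-bidders. If $i$ is the $r$th
$1$-bidder in order of index, then $\ell(i)=W+r-1$. If $i$ is the $r$th
$h$-bidder, then $i-r$ of the bidders before it bid $1$, so
$\ell(i)=(W-i)+(i-r)=W-r$. The labels are therefore
\[
\underbrace{W-n_h,\ \dots,\ W-1}_{h\text{-bidders}},\quad
\underbrace{W,\ \dots,\ W+n-n_h-1}_{1\text{-bidders}},
\]
each used once. Among any $t$ consecutive integers, every residue modulo $m$
occurs at least $\lfloor t/m\rfloor$ times. Apply this with $t=n$ and with
$t=n_h$.
\end{proof}

\subsubsection{The Revenue}

\begin{lemma}\label{lem:revenue}
The auction loses at most $3\sqrt{nh}$ on every bid vector.
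\end{lemma}

\begin{proof}
Note that $n_h(i)$ is always $n_h$ or $n_h-1$. If $n_h\ge n/h$ then everyone is
offered $h$, and if $n_h+m<n/h$ then everyone is offered $1$. In both cases this
is the best fixed price, and nothing is lost. So assume that
\[
n-hm\le h\cdot n_h<n,
\]
and hence that $\OPT(b)=n$.

All members of group $g$ are offered the same price unless
$n_h-1+g<n/h\le n_h+g$, which holds for at most one integer $g$. Thus there are
$m-1$ groups that each get a single price. By Lemma~\ref{lem:groups}, such a group
pays at least $n/m-1$ if its price is $1$, and at least $h(n_h/m-1)$ if its price
is $h$. Both amounts are at least $n/m-2h$. The revenue is therefore at least
\[
(m-1)\Bigl(\frac nm-2h\Bigr)=n-\frac nm-2h(m-1)\ \ge\ n-3\sqrt{nh},
\]
where we used $m-1\le\sqrt{n/h}\le m$.
\end{proof}

This proves the first part of Theorem~\ref{thm:main}.

\begin{informalremark}
The auction is \textsl{DOP}, except that the members of group $g$ are priced as if
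there were $g$ more high bids. It does not matter which groups end up with which
price. Each group is a $1/m$ scale copy of the market, up to rounding, and the
groups disagree only when the two prices are almost equally good. In the opening
example there are $100$ groups, and the loss is at most $3\%$ of the best fixed
price revenue on every bid vector.
\end{informalremark}

\subsection{A Lower Bound}

We choose the bids at random so that both prices are equally good in advance. No
auction can then expect more than $n$, whereas the best fixed price gains from the
fluctuations of $n_h$.

\begin{lemma}\label{lem:lower}
Let $\sigma=\sqrt{n(h-1)}$ and $c=\max\{\sigma,1,h-1\}$. Every auction $A$ loses
at least $\sigma^2/(4c)$ on some bid vector.
\end{lemma}

\begin{proof}
Let the bids be independent, each equal to $h$ with probability $1/h$ and to $1$
otherwise. Given $b_{-i}$ and the random choices of $A$, bidder $i$ faces a fixed
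price $p$, and its expected payment is $p\cdot\Pr[b_i\ge p]\le1$. Hence
$\E[P_A(b)]\le n$.

Let $x_i=h-1$ if $b_i=h$ and $x_i=-1$ otherwise, and let
$S=\sum_i x_i=h\cdot n_h-n$. The $x_i$ are independent, with $\E[x_i]=0$,
$\E[x_i^2]=h-1$ and $|x_i|\le c$. Since $\OPT(b)=n+(S+|S|)/2$ and $\E[S]=0$, the
expected loss is at least $\E|S|/2$. Now $\E[S^2]=\sigma^2$ and
\[
\E[S^4]=\sum_i\E[x_i^4]+6\sum_{i<j}\E[x_i^2]\,\E[x_j^2]
\le c^2\sigma^2+3\sigma^4\le4c^2\sigma^2 .
\]
H\"older's inequality, applied to $S^2=|S|^{2/3}\cdot|S|^{4/3}$, gives
\[
\sigma^6=\bigl(\E[S^2]\bigr)^3\le\bigl(\E|S|\bigr)^2\,\E[S^4]
\le\bigl(\E|S|\bigr)^2\cdot4c^2\sigma^2 .
\]
So $\E|S|\ge\sigma^2/(2c)$. The expected loss is thus at least $\sigma^2/(4c)$,
and some bid vector has a loss this large.
\end{proof}

Since $\sigma^2/c=\min\{\sqrt{n(h-1)},\,n(h-1),\,n\}$, this is the bound in the
second part of Theorem~\ref{thm:main}. It equals $\frac14\sqrt{n(h-1)}$ whenever
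$1/n\le h-1\le n$, and so for every fixed $h>1$ and all large $n$. For
$2\le h\le n$ we also have $h-1\ge h/2$, so the bound is at least
$\sqrt{nh/32}\ge\sqrt{nh}/6$. The theorem is proved.

\begin{remark}
The lower bound also holds for any mechanism that is truthful in expectation and
gives truthful bidders nonnegative expected utility. Fix $b_{-i}$. Let $q_1$ and
$q_h$ be the expected payments of bidder $i$ when it bids $1$ and $h$, and let $a$
be its probability of winning when it bids $1$. The two conditions give $q_1\le a$
and $h-q_h\ge ha-q_1\ge(h-1)q_1$. Hence its expected payment,
$q_h/h+(1-1/h)q_1$, is at most $1$, which is all that the proof uses about $A$.
\end{remark}

\section{Discussion}

\textsl{DOP} fails because all bidders reach its threshold together. Spreading the
threshold over $\lceil\sqrt{n/h}\,\rceil$ consecutive values is enough to bring
the loss down to $O(\sqrt{nh})$. We have not tried to optimize the constants.

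The revenue analysis depends on the labels only through Lemma~\ref{lem:groups}, so
any bid-independent way of dealing the bidders evenly would serve. It would be
interesting to know whether an equally short rule for dealing and pricing gives
the optimal order of loss when there are more than two bid values.

\begin{thebibliography}{99}

\bibitem{AFGHIS}
G.~Aggarwal, A.~Fiat, A.~V. Goldberg, J.~D. Hartline, N.~Immorlica and M.~Sudan,
\emph{Derandomization of auctions}, Games and Economic Behavior \textbf{72}
(2011), 1--11.

\bibitem{BN}
O.~Ben-Zwi and I.~Newman, \emph{Optimal bi-valued auctions}, arXiv:1106.4677
(2011).

\bibitem{BNW}
O.~Ben-Zwi, I.~Newman and G.~Wolfovitz, \emph{Hats, auctions and derandomization},
Random Structures and Algorithms \textbf{46} (2015), 478--493.

\bibitem{BW}
O.~Ben-Zwi and G.~Wolfovitz, \emph{A hat trick}, Fun with Algorithms, 5th
International Conference (FUN), 2010, 37--40.

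\bibitem{Berger}
B.~Berger, \emph{The fourth moment method}, SIAM Journal on Computing \textbf{26}
(1997), 1188--1207.

\bibitem{Doerr}
B.~Doerr, \emph{Winkler's hat guessing game: better results for imbalanced hat
distributions}, arXiv:1303.7205 (2013). The result appeared earlier in his
Habilitation thesis, \emph{Integral approximation}, Kiel, 2005.

\bibitem{DKS}
D.~Duffus, H.~Kierstead and H.~Snevily, \emph{An explicit 1-factorization in the
middle of the Boolean lattice}, Journal of Combinatorial Theory, Series A
\textbf{65} (1994), 334--342.

\bibitem{Feige}
U.~Feige, \emph{You can leave your hat on (if you guess its color)}, Technical
Report MCS04-03, The Weizmann Institute of Science, 2004.

\bibitem{GHKSW}
A.~V. Goldberg, J.~D. Hartline, A.~R. Karlin, M.~Saks and A.~Wright,
\emph{Competitive auctions}, Games and Economic Behavior \textbf{55} (2006),
242--269.

\bibitem{GHW}
A.~V. Goldberg, J.~D. Hartline and A.~Wright, \emph{Competitive auctions and
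digital goods}, Proceedings of the 12th ACM-SIAM Symposium on Discrete Algorithms
(SODA), 2001, 735--744.

\bibitem{Lev}
V.~I. Levenshtein, \emph{Binary codes capable of correcting deletions, insertions,
and reversals}, Soviet Physics Doklady \textbf{10} (1966), 707--710.

\end{thebibliography}

\end{document}
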